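# A short proof of the stability of recursive stochastic tracking algorithms under Guo's excitation condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1994 Guo obtained $L_p$ tracking error bounds for the Kalman filter, normalized least mean squares, and least squares with a forgetting factor close to one. He assumed moment bounds and a single conditional excitation condition, with no stationarity or mixing. We give a short, self-contained proof of all three theorems. Each algorithm is first shown to satisfy a linear trace inequality over a block of observations. For the first two algorithms, this inequality gives exponential forgetting outside a random window whose length has an exponential tail. Under the same excitation condition, the proof also lowers the logarithmic exponents in the Kalman filter theorem and gives a wider range of forgetting factors.

**Key words.** tracking, Kalman filter, least mean squares, forgetting factor, random Riccati equation

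## 1. Introduction

A recursive estimator of a drifting parameter is useful only if its error stays bounded, and is small when the drift and the noise are small. The standard setting for this question is the regression

$$y_k=\varphi_k^\top\theta_k+v_k,\qquad \theta_{k+1}=\theta_k+\Delta_{k+1},\qquad k\ge0. \tag{1.1}$$

Here $y_k$ is a scalar observation, $v_k$ is noise, $\varphi_k\in\mathbb R^d$ is a random regressor, and $\theta_k\in\mathbb R^d$ is unknown. We consider estimates

$$\hat\theta_{k+1}=\hat\theta_k+L_k(y_k-\varphi_k^\top\hat\theta_k), \tag{1.2}$$

with error $\tilde\theta_k=\theta_k-\hat\theta_k$, for three choices of the gain.

*Kalman filter (KF).* For deterministic $P_0>0$, $Q>0$ and $R>0$,

$$L_k=\frac{P_k\varphi_k}{R+\varphi_k^\top P_k\varphi_k},\qquad P_{k+1}=P_k-\frac{P_k\varphi_k\varphi_k^\top P_k}{R+\varphi_k^\top P_k\varphi_k}+Q. \tag{1.3}$$

*Least mean squares (LMS).* For a step size $\mu\in(0,1]$,

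$$L_k=\frac{\mu\varphi_k}{1+\|\varphi_k\|^2}. \tag{1.4}$$

*Recursive least squares (RLS).* For deterministic $P_0>0$ and a forgetting factor $\alpha\in(0,1)$,

$$L_k=\frac{P_k\varphi_k}{\alpha+\varphi_k^\top P_k\varphi_k},\qquad P_{k+1}=\frac1\alpha\left[P_k-\frac{P_k\varphi_k\varphi_k^\top P_k}{\alpha+\varphi_k^\top P_k\varphi_k}\right]. \tag{1.5}$$

Stability of the KF under conditional excitation was studied by Guo [5] and by Zhang, Guo and Chen [10]. Guo [6] then introduced a weaker condition, Condition 3.1 below, and showed that it serves for all three algorithms. These results, Theorems 4.1–4.3 of [6], are our subject. Later work treats general tracking algorithms [7], distributed filters [4], [9], and LMS with momentum [8].

The KF theorem has the longest proof. In [6] it begins with a block recursion whose coefficient depends nonlinearly on $P_k$. One argument then gives exponential moments of $P_k$. A second gives the decay of expected products of factors of the form $1-c/(1+\|P_k\|)$. These are combined through a random Lyapunov equation and a summation lemma for three random arrays, with several steps referred to earlier papers. The distributed KF theorem in [9] follows the same scheme and has the same logarithmic exponents.

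We retain the block recursion and the Lyapunov equation, and simplify the argument in three places. Discarding all but one observation in a block gives a trace inequality that is linear in $P_k$. Telescoping this inequality, once additively and once multiplicatively, replaces the two probabilistic arguments about $P_k$. The final summation then involves only one random window. No result of the papers cited is assumed, and borrowed arguments are credited where they occur.

Put $\xi_k=|v_k|+\|\Delta_{k+1}\|$. Under Condition 3.1 we prove the following for every $p\ge1$.

(i) For the KF, suppose that $\tilde\theta_0\in L_{2p}$ and that $\xi_k\log^\beta(e+\xi_k)$ is bounded by $\sigma$ in $L_p$ for some $\beta>3/2$. Then the asymptotic $L_p$ error is at most $C\sigma\log^{3/2}(e+\sigma^{-1})$. In [6] the requirement is $\beta>2$ and the exponent is $1+\beta/2$.

(ii) For LMS, the same assumptions with $\beta>1$ give the bound $C\sigma\log(e+\sigma^{-1})$ of [6].

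(iii) For RLS, the bound of [6] holds under the moment assumptions made there, for $\tilde\theta_0\in L_p$ and $\lambda^{1/(6hp)}<\alpha<1$. Here $h$ and $\lambda$ are the excitation constants. The range in [6] is $\lambda^{1/[48hd(2h-1)p]}<\alpha<1$.

## 2. Stability of the random equation $x_{k+1}=F_kx_k$

### 2.1. Preliminaries

We write $\|X\|$ for the Euclidean or spectral norm and $\|X\|_p=(E\|X\|^p)^{1/p}$. Symmetric matrices are ordered as quadratic forms. The letter $C$ denotes a deterministic constant that may change from line to line.

For a sequence of $d\times d$ matrices $F_k$, put $\Phi(n,k)=F_{n-1}\cdots F_k$ and $\Phi(n,n)=I$. With

$$F_k=I-L_k\varphi_k^\top,\qquad u_{k+1}=\Delta_{k+1}-L_kv_k,$$

equations (1.1) and (1.2) give $\tilde\theta_{k+1}=F_k\tilde\theta_k+u_{k+1}$. Hence

$$\tilde\theta_n=\Phi(n,0)\tilde\theta_0+\sum_{k=1}^n\Phi(n,k)u_k. \tag{2.1}$$

We first study $\Phi$ without reference to a particular algorithm. Let $\{A_k\}$ be symmetric matrices adapted to a filtration $\{\mathcal F_k\}$, with $0\le A_k\le I$. For an integer $h\ge1$ and $j\geq 0$, set

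$$S_j=\frac1{1+h}\sum_{i=jh+1}^{(j+1)h}A_i,\qquad \lambda_j=\lambda_{\min}\big(E[S_j\mid\mathcal F_{jh}]\big).$$

Thus $0\le S_j\le\frac h{1+h}I$ and $0\le\lambda_j\le\frac h{1+h}$.

**Definition 2.1.** The sequence $\{A_k\}$ is *exciting*, with constants $h$, $M<\infty$ and $\lambda\in(0,1)$, if

$$E\prod_{j=m}^{J-1}(1-\lambda_j)\le M\lambda^{J-m}\qquad\text{for all }J\ge m\ge0. \tag{2.2}$$

This is the property $\{\lambda_j\}\in S^0(\lambda)$ of [6]. There the products start at $m\ge1$; replacing $M$ by $M/\lambda$ includes $m=0$.

Excitation enters only through the next lemma. Its proof uses the supermartingale and Cauchy–Schwarz argument of [6, Lemma 2.1].

**Lemma 2.1.** *Let $\{A_k\}$ be exciting and let $0<c\le1$. Let $X_j\ge0$ be $\mathcal F_{jh}$-measurable matrices with $\operatorname{tr}X_j>0$, and put*

$$r_j=1-c\,\frac{\operatorname{tr}(S_jX_j)}{\operatorname{tr}X_j}.$$

*Then $\frac1{1+h}\le r_j\le1$, and*

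$$E[r_m\cdots r_{J-1}]\le(M\lambda^{J-m})^\kappa\qquad(J\ge m\ge0)$$

*with $\kappa=c/(2+2h)$. If $c=1$, one may take $\kappa=1/2$.*

*Proof.* The bounds on $r_j$ follow from those on $S_j$. Also $r_j$ is $\mathcal F_{(j+1)h}$-measurable and $E[r_j\mid\mathcal F_{jh}]\le1-c\lambda_j$. Successive conditioning gives $E\prod[r_j/(1-c\lambda_j)]\le1$, where all products run over $m\le j<J$. By the Cauchy–Schwarz inequality,

$$E\prod r_j\le E\prod r_j^{1/2}\le\Big(E\prod(1-c\lambda_j)\Big)^{1/2}.$$

For $c=1$, apply (2.2). In general, $-\log(1-x)\le x/(1-x)\le(1+h)x$ for $0\le x\le\frac h{1+h}$. Hence $1-c\lambda_j\le e^{-c\lambda_j}\le(1-\lambda_j)^{c/(1+h)}$, and the claim follows from Jensen's inequality and (2.2). ∎

### 2.2. Symmetric contractions

The following deterministic estimate is needed only for LMS. It is a pathwise variant of the calculation in [6, Appendix B], which builds on [2].

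**Lemma 2.2.** *Let $F_k=I-\mu A_k$ with $0<\mu\le1$. Put $m=jh+1$ and $\Psi=\Phi(m+h,m)$. Then $\Psi^\top\Psi\le I-(\mu/h)S_j$.*

*Proof.* Fix a vector $z$ and write

$$B_k=\mu A_k,\qquad z_k=\Phi(k,m)z,\qquad D=\sum_{k=m}^{m+h-1}\|B_k^{1/2}z_k\|^2.$$

Since $(I-B_k)^2\le I-B_k$, we have $\|\Psi z\|^2\le\|z\|^2-D$. For $m\le i<m+h$, the identity $z=z_i+\sum_{k=m}^{i-1}B_kz_k$ gives

$$\|B_i^{1/2}z\|\le\sum_{k=m}^i\|B_k^{1/2}z_k\|\le\sqrt{hD}.$$

Squaring and averaging over $i$ yields $D\ge(\mu/h)z^\top S_jz$. ∎

### 2.3. General coefficient matrices

We now allow arbitrary random $F_k$. As in [3] and [6, Theorem 2.4], their products are measured with the help of Lyapunov matrices $P_k$.

**Theorem 2.1.** *Let $\{A_k\}$ be exciting. Let $P_k>0$ be random matrices such that $P_0$ is deterministic and $P_{k+1}$ is $\mathcal F_k$-measurable. Suppose that there are constants $q,b>0$ and $c\in(0,1]$ such that, for all $k,j\ge0$,*

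(a) $P_{k+1}\ge F_kP_kF_k^\top+qI$;

(b) $\operatorname{tr}P_{k+1}\le\operatorname{tr}P_k+b$;

(c) $\operatorname{tr}P_{(j+1)h+1}\le\operatorname{tr}[(I-cS_j)P_{jh+1}]+b$.

*Put $w_{n,k}=\operatorname{tr}[\Phi(n,k)P_k\Phi(n,k)^\top]$. Then*

$$w_{n,k}\le\operatorname{tr}P_n\le\operatorname{tr}P_0+nb\qquad(0\le k\le n). \tag{2.3}$$

*Moreover, for each $n\ge h(\operatorname{tr}P_0+b+1)$ there is a random integer $N=N_n\ge1$ such that*

$$Ee^{\varepsilon N}\le C,\qquad \operatorname{tr}P_n\le CN,\qquad w_{n,k}\le Ce^{-2\varepsilon(n-k)}\quad(0\le k\le n-N). \tag{2.4}$$

*The constants $C,\varepsilon>0$ depend only on $h,M,\lambda,q,b,c$.*

*Proof.* For $k\ge1$, (a) gives $F_{k-1}P_{k-1}F_{k-1}^\top\le P_k-qI\le(1-q/\operatorname{tr}P_k)P_k$. Therefore

$$w_{n,k-1}\le w_{n,k}\exp(-q/\operatorname{tr}P_k). \tag{2.5}$$

Since $w_{n,n}=\operatorname{tr}P_n$, this and (b) prove (2.3).

*Step 1. A scalar recursion.* Fix $n\ge h(\operatorname{tr}P_0+b+1)$, and define $J$ by $Jh<n\le(J+1)h$. Write $T_j=\operatorname{tr}P_{jh+1}$. Then $T_j\ge q$ by (a), and $T_0\le J$ by (b) and the choice of $n$. Take $r_j$ from Lemma 2.1 with $X_j=P_{jh+1}$, and put

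$$\pi_j=r_j\cdots r_{J-1},\qquad s_j=\pi_jT_j\qquad(0\le j\le J).$$

In particular $\pi_J=1$ and $s_J=T_J$.

Condition (c) says that $T_{j+1}\le r_jT_j+b$. Multiply this by $\pi_{j+1}$, and note that $\pi_{j+1}=s_j/(r_jT_j)\le(1+h)s_j/T_j$. We obtain

$$s_{j+1}\ \le\ s_j+b\pi_{j+1}\ \le\ s_j\exp\big(b(1+h)/T_j\big). \tag{2.6}$$

*Step 2. The window.* Let $\rho=\lambda^{\kappa/3}$, so that $E\pi_j\le C\rho^{3(J-j)}$ by Lemma 2.1. Summing the first inequality in (2.6) gives

$$Es_m\le J\,E\pi_0+b\sum_{j=1}^mE\pi_j\le C\rho^{2(J-m)}\qquad(0\le m\le J).$$

Let $\tau$ be the least positive integer such that $s_m\le\rho^{J-m}$ for all $0\le m\le J-\tau$. Then $\tau\le J+1$, and Markov's inequality gives

$$\mathbb P(\tau>l)\le\sum_{0\le m\le J-l}C\rho^{J-m}\le C\rho^l\qquad(l\ge1).$$

Hence $N=h(\tau+2)$ satisfies $Ee^{\varepsilon N}\le C$ for sufficiently small $\varepsilon$.

By (2.6), $s_j$ increases by at most $b$ at each step. If $\tau\le J$, it follows that $T_J\le s_{J-\tau}+b\tau\le1+b\tau$. If $\tau=J+1$, then $T_J\le s_0+bJ\le(1+b)\tau$. In both cases $\operatorname{tr}P_n\le T_J+hb\le CN$.

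*Step 3. Decay outside the window.* Let $0\le k\le n-N$ and $m=\lceil k/h\rceil$. Then $J-m\ge(n-k)/h-2\ge\tau$, so $s_m\le\rho^{J-m}$. The times $jh+1$ with $m\le j<J$ lie in $(k,n]$. Iterate (2.5), and then telescope the exponential bound in (2.6). With $\gamma=q/[b(1+h)]$, this gives

$$w_{n,k}\le\operatorname{tr}P_n\cdot\exp\Big(-q\sum_{j=m}^{J-1}\frac1{T_j}\Big)\le\operatorname{tr}P_n\cdot\Big(\frac{s_m}{s_J}\Big)^{\gamma}.$$

Since $s_J\ge q$ and $\operatorname{tr}P_n\le CN\le C(n-k)$, the right side is at most $C(n-k)\rho^{\gamma(n-k)/h}$. Decreasing $\varepsilon$ if necessary completes the proof of (2.4). ∎

## 3. Excitation condition and the Riccati equation

From now on

$$A_k=\frac{\varphi_k\varphi_k^\top}{1+\|\varphi_k\|^2}.$$

**Condition 3.1** (Guo [6]). The regressors $\varphi_k$ are adapted to $\{\mathcal F_k\}$, and $\{A_k\}$ is exciting with some constants $h,M,\lambda$.

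One calculation gives the block trace inequality for both the KF and RLS. It rests on the classical fact that the Kalman gain minimizes the updated covariance [1]. We compare this gain with one that uses a single observation of the block.

**Lemma 3.1.** *Let $P_0>0$, $R>0$, $Q\ge0$ and $0<\alpha\le1$, and let*

$$P_{k+1}=\frac1\alpha\left[P_k-\frac{P_k\varphi_k\varphi_k^\top P_k}{R+\varphi_k^\top P_k\varphi_k}\right]+Q.$$

*Then $P_k>0$ for all $k$, and for all $j\ge0$,*

$$\operatorname{tr}P_{(j+1)h+1}\le\alpha^{-h}\big\{\operatorname{tr}[(I-S_j)P_{jh+1}]+R+h\operatorname{tr}Q\big\}. \tag{3.1}$$

*Proof.* The bracket in the recursion equals $(P_k^{-1}+\varphi_k\varphi_k^\top/R)^{-1}$, so positivity follows by induction. Put $a_k=R+\varphi_k^\top P_k\varphi_k$ and $L_k=P_k\varphi_k/a_k$. Completing the square gives, for every vector $K$,

$$(I-K\varphi_k^\top)P_k(I-K\varphi_k^\top)^\top+RKK^\top=\alpha(P_{k+1}-Q)+a_k(K-L_k)(K-L_k)^\top. \tag{3.2}$$

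Let $m=jh+1$, put $Y_k=\alpha^{k-m}P_k$ for $k\ge m$, and fix $i$ with $m\le i<m+h$. In (3.2), take $K=0$ when $k\ne i$, and $K=K_i=\varphi_i/(1+\|\varphi_i\|^2)$ when $k=i$. Then

$$Y_{k+1}\le Y_k+Q\quad(k\ne i),\qquad Y_{i+1}\le(I-A_i)Y_i(I-A_i)+RK_iK_i^\top+Q.$$

Iterate from $Y_m=P_m$ and take traces. Since $\|K_i\|\le1$ and $(I-A_i)^2\le I-A_i\le I$, we get

$$\alpha^h\operatorname{tr}P_{m+h}\le\operatorname{tr}[(I-A_i)P_m]+R+h\operatorname{tr}Q.$$

The left side does not depend on $i$. Averaging over $i$ and using $h^{-1}\sum_iA_i\ge S_j$ proves (3.1). ∎

## 4. Tracking error bounds

It remains to estimate the disturbances inside the random window, which may depend on them in any way. The case distinction in the next proof is an elementary substitute for the Young-type inequality used in [6, Appendix D]. Expressions $\sigma\log^a(e+\sigma^{-1})$ are read as $0$ when $\sigma=0$.

**Lemma 4.1.** *Let $p\ge1$, $\nu\ge0$, $\beta>1+\nu$ and $\varepsilon>0$. Let $N\ge1$ be a random integer with $Ee^{\varepsilon N}\le C_0$. Let $\zeta_j\ge0$ be random variables with $\|\zeta_j\log^\beta(e+\zeta_j)\|_p\le\sigma$ for all $j\ge1$. Then*

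$$\Big\|N^\nu\sum_{j=1}^N\zeta_j\Big\|_p\le C\sigma\log^{1+\nu}(e+\sigma^{-1}),$$

*where $C$ depends only on $p,\nu,\beta,\varepsilon,C_0$.*

*Proof.* We may assume $\sigma>0$. Put

$$\delta=\frac{\varepsilon}{2p},\qquad \ell=\log(e+\sigma^{-1})\ge1,\qquad g_j=\log(e+\zeta_j)\ge1.$$

If $\zeta_j>\sigma e^{\delta N}$, then $\delta N\le g_j+\ell$, and so $\ell+\delta N\le3\ell g_j$. Thus in every case

$$\zeta_j\le\sigma e^{\delta N}+\Big(\frac{3\ell}{\ell+\delta N}\Big)^\beta\zeta_jg_j^\beta.$$

For $j\le N$ we have $N^\nu(\ell+\delta N)^{-\beta}\le\delta^{-\nu}(\ell+\delta j)^{\nu-\beta}$. Therefore

$$N^\nu\sum_{j=1}^N\zeta_j\le\sigma N^{1+\nu}e^{\delta N}+\delta^{-\nu}(3\ell)^\beta\sum_{j=1}^\infty(\ell+\delta j)^{\nu-\beta}\zeta_jg_j^\beta.$$

The first term has $L_p$ norm at most $C\sigma$. To the second, apply Minkowski's inequality and the integral bound

$$\sum_{j\ge1}(\ell+\delta j)^{\nu-\beta}\le\frac{\ell^{1+\nu-\beta}}{\delta(\beta-1-\nu)}.\qquad∎$$

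**Theorem 4.1 (KF).** *Consider (1.1)–(1.3) under Condition 3.1. Suppose that, for some $p\ge1$ and $\beta>3/2$,*

$$\sigma:=\sup_k\|\xi_k\log^\beta(e+\xi_k)\|_p<\infty,\qquad\|\tilde\theta_0\|_{2p}<\infty, \tag{4.1}$$

*where $\xi_k=|v_k|+\|\Delta_{k+1}\|$. Then $\sup_n\|\tilde\theta_n\|_p<\infty$ and*

$$\limsup_{n\to\infty}\|\tilde\theta_n\|_p\le C\sigma\log^{3/2}(e+\sigma^{-1}). \tag{4.2}$$

*The constant $C$ depends only on $h,M,\lambda,R,Q,p$ and $\min(\beta,2)$.*

*Proof.* Taking $K=L_k$ and $\alpha=1$ in (3.2) gives

$$P_{k+1}=F_kP_kF_k^\top+RL_kL_k^\top+Q. \tag{4.3}$$

Also $P_{k+1}\le P_k+Q$ by (1.3). Together with Lemma 3.1, these facts verify the hypotheses of Theorem 2.1 with

$$q=\lambda_{\min}(Q),\qquad b=R+h\operatorname{tr}Q,\qquad c=1.$$

For $k\ge1$, (4.3) gives both $P_k\ge qI$ and $P_k\ge RL_{k-1}L_{k-1}^\top$. Hence

$$\|\Phi(n,k)u_k\|\le Cw_{n,k}^{1/2}\xi_{k-1},\qquad\|\Phi(n,0)\|^2\le\|P_0^{-1}\|\,w_{n,0}. \tag{4.4}$$

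By (2.1) and (2.3), every $\tilde\theta_n$ belongs to $L_p$. It therefore suffices to prove (4.2).

For large $n$, take $N$ from Theorem 2.1 and split the sum in (2.1) at $k=n-N$. Setting $\xi_i=0$ for $i<0$, we obtain from (2.3), (2.4) and (4.4)

$$\|\tilde\theta_n-\Phi(n,0)\tilde\theta_0\|\le C\sum_{j\ge1}e^{-\varepsilon j}\xi_{n-j}+CN^{1/2}\sum_{j=1}^N\xi_{n-j}. \tag{4.5}$$

The first term has $L_p$ norm at most $C\sigma$. Lemma 4.1, with $\nu=1/2$ and with $\min(\beta,2)$ in place of $\beta$, bounds the norm of the second by $C\sigma\log^{3/2}(e+\sigma^{-1})$.

Finally, considering the cases $N\le n$ and $N>n$ gives $w_{n,0}\le C(e^{-2\varepsilon n}+N^2/n)$. Each moment of $N$ is bounded uniformly in $n$, so $\|\Phi(n,0)\|_{2p}\to0$ by (4.4). The Cauchy–Schwarz inequality now gives $\|\Phi(n,0)\tilde\theta_0\|_p\to0$. ∎

*Remark 4.1.* If $\beta>2$, then $3/2<1+\beta/2$, and $C$ depends on neither $\beta$ nor $P_0$. Thus Theorem 4.1 contains [6, Theorem 4.1], including the dependence of the constant stated there.

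**Theorem 4.2 (LMS).** *Consider (1.1), (1.2) and (1.4) under Condition 3.1. Suppose that (4.1) holds for some $p\ge1$ and $\beta>1$. Then $\sup_n\|\tilde\theta_n\|_p<\infty$ and*

$$\limsup_{n\to\infty}\|\tilde\theta_n\|_p\le C\sigma\log(e+\sigma^{-1}),$$

*where $C$ depends only on $h,M,\lambda,d,\mu,p,\beta$.*

*Proof.* Here $F_k=I-\mu A_k$, so $\|\Phi(n,k)\|\le1$. Also $\|u_k\|\le\xi_{k-1}$. Define auxiliary matrices by $P_0=I$ and $P_{k+1}=F_kP_kF_k^\top+I$. Then $\operatorname{tr}P_{k+1}\le\operatorname{tr}P_k+d$. With $m$ and $\Psi$ as in Lemma 2.2,

$$\operatorname{tr}P_{m+h}\le\operatorname{tr}(\Psi P_m\Psi^\top)+hd\le\operatorname{tr}[(I-(\mu/h)S_j)P_m]+hd.$$

Thus Theorem 2.1 applies with $q=1$, $b=hd$ and $c=\mu/h$.

Since $P_k\ge I$, we have $\|\Phi(n,k)\|^2\le\min(1,w_{n,k})$. Consequently (4.4) holds, and (4.5) holds without the factor $N^{1/2}$. Apply Lemma 4.1 with $\nu=0$. The initial term and the finiteness of each $\|\tilde\theta_n\|_p$ are handled by (4.4), exactly as in the preceding proof. ∎

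**Theorem 4.3 (RLS).** *Consider (1.1), (1.2) and (1.5) under Condition 3.1. Let $p\ge1$ and $\tilde\theta_0\in L_p$, and suppose that*

(i) $\sup_k\|v_k\|_{3p}\le\sigma$ *and* $\sup_k\|\Delta_k\|_{3p}\le\sigma$ *for some* $\sigma<\infty$;

(ii) $\sup_k\|\varphi_k\|_{6p}<\infty$;

(iii) $\lambda^{1/(6hp)}<\alpha<1$.

*Then $\sup_n\|\tilde\theta_n\|_p<\infty$ and $\limsup_{n\to\infty}\|\tilde\theta_n\|_p\le C\sigma$, where $C$ does not depend on $\sigma$ or $\tilde\theta_0$.*

*Proof.* Put $T_j=\operatorname{tr}P_{jh+1}$, and take $r_j$ from Lemma 2.1 with $c=1$ and $X_j=P_{jh+1}$. Lemma 3.1 with $R=\alpha$ and $Q=0$ gives $T_{j+1}\le\alpha^{-h}(r_jT_j+1)$. Since $T_0\le\alpha^{-1}\operatorname{tr}P_0$,

$$T_J\le C\sum_{m=0}^J\alpha^{-h(J-m)}r_m\cdots r_{J-1}.$$

The products lie in $[0,1]$, so Lemma 2.1 gives $\|r_m\cdots r_{J-1}\|_{3p}\le C\lambda^{(J-m)/(6p)}$. By (iii), the resulting geometric series converges. Using $P_{k+1}\le P_k/\alpha$ within each block, we conclude that $\sup_n\|P_n\|_{3p}<\infty$.

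The disturbance terms are now estimated as in [6]. From (1.5),

$$P_{k+1}^{-1}=\alpha P_k^{-1}+\varphi_k\varphi_k^\top,\qquad L_k=P_{k+1}\varphi_k,\qquad F_k=\alpha P_{k+1}P_k^{-1}.$$

The first identity and (ii) give $\sup_k\|P_k^{-1}\|_{3p}<\infty$. The other two turn (2.1) into

$$\tilde\theta_n=\alpha^nP_nP_0^{-1}\tilde\theta_0+\sum_{k=1}^n\alpha^{n-k}P_n\big(P_k^{-1}\Delta_k-\varphi_{k-1}v_{k-1}\big).$$

By Hölder's inequality with three factors in $L_{3p}$, the sum has $L_p$ norm at most $C\sigma$. Moreover $\alpha^nP_n\le P_0$, and $\alpha^nP_n\to0$ in probability. The first term is therefore bounded in $L_p$, and it tends to zero in $L_p$ by dominated convergence. ∎

*Remark 4.2.* Since $6hp<48hd(2h-1)p$, condition (iii) admits every forgetting factor allowed in [6, Theorem 4.3]. That statement leaves the integrability of the initial error implicit, although its proof uses it. The assumption $\tilde\theta_0\in L_p$ cannot be omitted: if $d=1$, $\varphi_k\equiv1$ and $v_k\equiv\Delta_k\equiv0$, then every $\tilde\theta_n$ is a nonzero deterministic multiple of $\tilde\theta_0$.

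## Conclusions

The three tracking theorems of [6] follow from a linear trace inequality over blocks and one estimate for products of scalars. For the KF and LMS, the two forms of (2.6) control both the size of the Lyapunov matrix and the rate of forgetting. For RLS, the trace inequality reduces the required moment bound to a geometric series. We do not claim that the exponent $3/2$ or the range of forgetting factors is optimal.
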